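\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{F_{\mathcal S}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calT}{\mathcal T}
\newcommand{\proj}[1]{\ket{#1}\!\!\bra{#1}}

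\title{The Limits of Stabilizer Estimation via\\ Non-Adaptive Two-Copy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the stabilizer fidelity of an $n$-qubit state can be estimated by algorithms that measure two copies at a time and fix all of their measurements in advance. Both the tolerant tester and the fidelity estimator of Grewal, Iyer, Kretschmer, and Liang can be run in this model. We prove the following:
\begin{itemize}
\item On any Clifford-invariant decision problem, such an algorithm that uses at most $n/2-4\log n$ copies can be replaced by Bell sampling on the same number of copies, at a cost of $O(1/n)$ in success probability.
\item Even on pure inputs, such an algorithm needs $n/2-O(\log n)$ copies to tell stabilizer fidelity at least $\tau$ from at most $O(\tau^2\log^4(1/\tau))$, for $2^{-n/2}\le\tau\le1/2$. For constant $\tau$, both the exponent $2$ and the linear dependence on $n$ are optimal.
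\item For mixed inputs and constant thresholds, we characterize the curve across which the copy complexity of tolerant testing in this model jumps from $O(1)$ to $\Theta(n)$. All gaps can be tested with $O(1)$ copies if and only if the upper threshold exceeds $1/2$.
\item For every constant $k$, thresholding the expectation of a $k$-copy observable cannot beat the exponent $2$ either, even on pure inputs.
\end{itemize}
The copy lower bounds combine a decoupling argument over the Clifford group with pairs of states that have identical Bell sampling distributions and very different stabilizer fidelities.
\end{abstract}

\section{Introduction}

The \emph{stabilizer fidelity} $\FS(\rho)$ of an $n$-qubit state $\rho$ is its largest fidelity with a stabilizer state. Building on Bell difference sampling \cite{Mon17,GNW21}, Grewal, Iyer, Kretschmer, and Liang \cite{GIKL24} gave two ways to learn about this quantity from copies of a pure state. Their tolerant tester distinguishes $\FS\ge\alpha_1$ from $\FS\le\alpha_2$ with a number of copies independent of $n$, provided that $\alpha_2<(4\alpha_1^6-1)/3$. Their fidelity estimator handles any constants $\alpha_2<\alpha_1$, but uses $O(n)$ copies. They asked whether the tester extends to all thresholds, and whether other statistics would widen its range.

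Later work gave testers for $\alpha_2\le\mathrm{poly}(\alpha_1)$ \cite{AD25,ABD24,BvDH25,MT25}, including for mixed inputs \cite{IL24}. Lower bounds that grow with $n$ are known when the algorithm cannot store a whole copy. Hinsche and Helsen \cite{HH25} proved that single-copy testers need $\Omega(\sqrt n)$ copies, and Arunachalam and Schatzki \cite{AS26} proved that $\Theta(n-k)$ copies are needed with $k<n$ qubits of memory. Bittel et al.\ \cite{BEG26} gave a matching single-copy tolerant tester at high fidelity. These lower bounds allow adaptivity, but they say nothing about two-copy measurements, with which non-tolerant testing takes $O(1)$ copies \cite{GNW21}.

In this work we study \emph{non-adaptive two-copy algorithms}. Such an algorithm chooses arbitrary measurements on pairs of copies before seeing any outcome, and then processes the outcomes with unbounded classical computation. The estimator of \cite{GIKL24}, which combines Bell sampling with classical shadows, has this form. So does their tester, since its only adaptively chosen measurement can be read off from one more Bell sample. We determine how far these two results can be improved within this model.

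\subsection{Our Results}

\subsubsection*{Optimality of Bell Sampling}

One might hope to do better with a cleverer two-copy measurement. Below a linear number of copies, this never helps.

\begin{theorem}[Informal version of Corollary~\ref{cor:simulation}]\label{thm:intro-sim}
Suppose a non-adaptive two-copy algorithm solves a Clifford-invariant decision problem with at most $n/2-4\log n$ copies. Then Bell sampling solves it with the same number of copies, and with success probability smaller by at most $O(1/n)$.
\end{theorem}

The inputs may be pure or mixed. Examples include testing stabilizer fidelity, dimension, rank, or extent. The simulation preserves the number of copies, but need not preserve running time.

\subsubsection*{A Quadratic Barrier for Pure States}

Call two states \emph{Bell twins} if their Bell sampling distributions are identical. We construct pure twins whose stabilizer fidelities are almost quadratically far apart, and deduce our main lower bound.

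\begin{theorem}[Informal version of Corollary~\ref{cor:pure}]\label{thm:intro-pure}
Let $2^{-n/2}\le\tau\le1/2$. A non-adaptive two-copy algorithm that distinguishes pure states with $\FS\ge\tau$ from pure states with $\FS\le O(\tau^2\log^4(1/\tau))$ must use $n/2-O(\log n)$ copies.
\end{theorem}

To our knowledge, this is the first lower bound growing with $n$ for testing qubit stabilizer states at constant thresholds with two-copy measurements. It shows that the $O(n)$ copies used by the estimator of \cite{GIKL24} are necessary in its model, already for some constant additive error. The exponent is sharp, because $O(1)$ Bell samples suffice for constants $\alpha_2<\alpha_1^2$.

The tester of \cite{GIKL24} compares the expectation of a six-copy observable with a threshold. Our twins can be made to fool every statistic of this kind.

\begin{theorem}[Informal version of Corollary~\ref{cor:statistics}]\label{thm:intro-stat}
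Fix $k$, and let $n\ge k-1$ and $2^{-n/2}\le\tau\le1/2$. No threshold on the expectation of a $k$-copy observable separates pure states with $\FS\ge\tau$ from pure states with $\FS\le 2^{O(k^2)}\tau^2\log^4(1/\tau)$.
\end{theorem}

\subsubsection*{The Exact Parameter Regime for Mixed States}

For mixed inputs, the boundary is given by a classical extremal problem. Distributions $\mu,\nu$ on $\F_2^m$ are \emph{homometric} if $\mu*\mu=\nu*\nu$, where $\mu*\mu$ is the law of the sum of two independent samples. (The notion comes from crystallography; see \cite{RS82}.) For $0<\alpha\le1$, define
\begin{equation}\label{eq:h}
h(\alpha)\coloneqq\inf\{\|\nu\|_\infty : \mu,\nu\text{ are homometric on some }\F_2^m,\ \|\mu\|_\infty\ge\alpha\}.
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:h}]
Fix $0<\alpha_2<\alpha_1\le1$. On mixed inputs, the non-adaptive two-copy complexity of distinguishing $\FS\ge\alpha_1$ from $\FS\le\alpha_2$ is $O(1)$ copies if $\alpha_2<h(\alpha_1)$, and $\Theta(n)$ copies if $\alpha_2>h(\alpha_1)$. Moreover, $h(\alpha)=\alpha$ for $\alpha>1/2$, while $\alpha^2\le h(\alpha)\le\min\{2\alpha/3,\,6\alpha^2\}$ for $\alpha\le1/2$.
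\end{theorem}

For example, telling $0.51$ from $0.5$ takes $O(1)$ copies, while telling $1/2$ from $1/3$ takes $\Theta(n)$. Non-adaptivity cannot be dropped from our copy lower bounds; see Section~\ref{subsec:regime}.

\subsection{Our Techniques}

\paragraph{Optimality of Bell Sampling}
We apply a hidden random Clifford to the input and dephase the pairs in the Bell basis, one pair at a time. Each step goes unnoticed even by an observer who holds all the other copies in quantum form. The two-norm inequality from privacy amplification \cite{Ren05} bounds this observer's advantage by a correlation between the true state and the observer's pretty-good-measurement guess. The four-copy Clifford commutant bounds that correlation by an overlap of the two states. Finally, a high-moment estimate shows that this overlap is tiny when the guess is made from few copies. The commutant was also the main tool in \cite{HH25,AS26}.

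\paragraph{Bell Twins}
Bell sampling cannot tell a state $\phi$ from its complex conjugate $\bar\phi$, so $\phi\otimes\bar\phi$ and $\phi\otimes\phi$ are twins. On $2m$ qubits, the first has fidelity $2^{-m}$ with the maximally entangled state. This observation was used in \cite{BBC19,HMVG21} to show that stabilizer fidelity and extent are not multiplicative. For a random $\phi$, the second has stabilizer fidelity only about $4^{-m}$. To match all $k$-copy statistics too, we select $\phi$ from a small random family using the Borsuk--Ulam theorem.

\paragraph{Matching Testers}
As in \cite{GIKL24}, we search for commuting sets among Bell difference samples, but we draw only constantly many. We rule out spuriously large commuting sets by a container argument \cite{KW82}, a method brought to property testing by Blais and Seth \cite{BS23}. The containers are built from a split into heavy and light Weyl operators like the one in stabilizer bootstrapping \cite{CGYZ25}.

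\section{Preliminaries}

Throughout, $d=2^n$, logarithms are base $2$, and $\|\cdot\|_p$ is the $\ell_p$ or Schatten $p$-norm. For $y=(a,b)\in\F_2^{2n}$, the Weyl operator $W_y$ is the Hermitian Pauli operator $i^{a\cdot b}X^aZ^b$. Sums and averages over $W$ range over all $d^2$ Weyl operators. We have $W_xW_y=(-1)^{[x,y]}W_yW_x$, where $[\cdot,\cdot]$ is the symplectic product, and $S^\perp$ denotes the symplectic complement. A subspace $S$ is \emph{isotropic} if $S\subseteq S^\perp$ and \emph{Lagrangian} if $S=S^\perp$. The letters $C$ and $D$ denote uniformly random Clifford unitaries, and $\rho_C\coloneqq C\rho C^\dagger$. For a pure state we write $\psi=\proj\psi$.

The stabilizer fidelity $\FS(\rho)\coloneqq\max_\chi\braket{\chi|\rho|\chi}$, with $\ket\chi$ ranging over stabilizer states, is Clifford invariant. It is also unchanged by \emph{padding} $\rho$ with qubits in the state $\ket0$, because $(I\otimes\bra0)\ket\chi$ is always a subnormalized stabilizer state.

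\begin{definition}
A \emph{non-adaptive two-copy algorithm} using $2N$ copies picks $N$ two-copy POVMs with finitely many outcomes, possibly at random but independently of its input $\rho$. It applies each to a fresh $\rho^{\otimes2}$ and processes the outcomes arbitrarily. It is an \emph{$(\alpha_1,\alpha_2)$-tester} if, with probability at least $2/3$, it accepts when $\FS(\rho)\ge\alpha_1$ and rejects when $\FS(\rho)\le\alpha_2$.
\end{definition}

Single-copy measurements are included by grouping them in pairs.

\subsection{Bell Sampling}

A \emph{Bell sample} is the outcome $x\in\F_2^{2n}$ of measuring $\rho^{\otimes2}$ in the basis $\ket{W_x}\coloneqq(W_x\otimes I)\ket\Phi$, where $\ket\Phi=d^{-1/2}\sum_z\ket{z,z}$. The sum of two Bell samples is a Bell difference sample. For $y=(a,b)$, the vector $\ket{W_x}$ is an eigenvector of $W_y\otimes W_y$ with eigenvalue $(-1)^{Q_x(y)}$, where
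\[
Q_x(y)\coloneqq[x,y]+a\cdot b .
\]
Dephasing in the Bell basis is the channel $\calB(X)\coloneqq\E_W(W\otimes W)X(W\otimes W)$. It is a self-adjoint projection that commutes with conjugation by $C\otimes C$, and
\[
\calB(\rho^{\otimes2})=d^{-2}\sum_W\tr(W\rho)^2\,W\otimes W .
\]

\begin{definition}
States $\rho,\sigma$ are \emph{Bell twins} if $|\tr(W\rho)|=|\tr(W\sigma)|$ for all $W$, or equivalently if $\calB(\rho^{\otimes2})=\calB(\sigma^{\otimes2})$.
\end{definition}

Twins remain twins after padding, and after applying the same Clifford to both.

\subsection{The Clifford Commutant}

Let $\Sigma_t$ be the set of $t$-dimensional subspaces $T\subseteq\F_2^t\times\F_2^t$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$, where $|\cdot|$ is Hamming weight. Each such $T$ is a self-dual code. Define the real operator $R(T)\coloneqq\big(\sum_{(x,y)\in T}\ket x\!\!\bra y\big)^{\otimes n}$ on $t$ copies, and the twirl $\calT(X)\coloneqq\E_C\,C^{\otimes t}XC^{\dagger\otimes t}$.

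\begin{fact}[{\cite[Theorems 4.3 and 5.3]{GNW21}}]\label{fact:gnw}
Let $n\ge t-1$. The operators $R(T)$, $T\in\Sigma_t$, form a basis of the commutant of $\{C^{\otimes t}\}$, and $|\Sigma_t|=\prod_{i=0}^{t-2}(2^i+1)\le2^{t(t-1)/2}$. Furthermore,
\[
\sum_{T\in\Sigma_t}R(T)=Z\cdot\calT\big(\proj{0^n}^{\otimes t}\big),\qquad Z\coloneqq d\prod_{i=0}^{t-2}(d+2^i).
\]
\end{fact}

Thus $\calT$ is the orthogonal projection onto the span of the $R(T)$. Their Gram matrix is $G_{T,T'}=d^{\dim(T\cap T')}$. For $t=4$, the $30$ basis elements are the $24$ permutations of the copies and the six operators $R_4\pi$, where $\pi$ permutes the first three copies and $R_4\coloneqq d^{-1}\sum_WW^{\otimes4}$ \cite{ZKGG16,GNW21}. We also need the following known bound (see, e.g., \cite{BEL25}).

\begin{fact}\label{fact:bounded}
$|\tr(R(T)\rho^{\otimes t})|\le1$ for every state $\rho$ and every $T\in\Sigma_t$.
\end{fact}
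\begin{proof}
By convexity, it suffices to treat a product of $t$ pure states. The trace is then a sum over $T^n$ of products of $2t$ amplitudes, one for each coordinate of the code. Since $T$ is self-dual, the complement of an information set is an information set. Split each product along these two sets and apply Cauchy--Schwarz. Both resulting factors equal $1$.
\end{proof}

\section{Optimality of Bell Sampling}

In this section we prove Theorem~\ref{thm:intro-sim}. We write
\[
\Delta_\rho\coloneqq\rho^{\otimes2}-\calB(\rho^{\otimes2}),\qquad \kappa(\rho,\sigma)\coloneqq\max_W\tr(W\rho W\sigma).
\]
The operator $\Delta_\rho$ is the part of two copies that Bell sampling discards. We first show that $\kappa$ has very light tails on Clifford orbits, and that it controls how $\Delta_\rho$ and $\Delta_\sigma$ correlate under a measurement. We then turn these estimates into a simulation.

\subsection{Correlations on Clifford Orbits}

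\begin{lemma}\label{lem:moment}
For $n\ge4$ and every state $\rho$, we have $\E_D\big[\kappa(\rho,\rho_D)^n\big]\le d^2\,2^{-n^2/2}$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:gnw} with $t=n$. Every $R(T)$ has expectation $1$ in the all-zeros state, so every row of $G$ sums to $Z\le d^ne^{1/2}$. The entries of $G$ are nonnegative and its diagonal entries are $d^n$. By Gershgorin's theorem, its least eigenvalue is at least $(2-e^{1/2})d^n\ge d^n/3$. For any state $\sigma$, put $v_T=\tr(R(T)^\dagger\sigma^{\otimes n})$. Fact~\ref{fact:bounded} gives
\[
\|\calT(\sigma^{\otimes n})\|_2^2=v^\dagger G^{-1}v\le3\,|\Sigma_n|\,d^{-n}\le2^{-n^2/2}.
\]
By Cauchy--Schwarz, $\E_D\tr(\sigma\rho_D)^n=\tr\big(\calT(\sigma^{\otimes n})\calT(\rho^{\otimes n})\big)\le2^{-n^2/2}$. Sum this over the $d^2$ states $\sigma=W\rho W$.
\end{proof}

\begin{lemma}\label{lem:correlation}
Let $n\ge6$, and let $\ket s$ be a random two-copy pure state whose law is invariant under $C\otimes C$ for every Clifford $C$. Then, for all states $\rho,\sigma$,
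\[
d^4\,\big|\E_s\braket{s|\Delta_\rho|s}\braket{s|\Delta_\sigma|s}\big|\le6000\,\kappa(\rho,\sigma).
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(\rho,\sigma)$. The operator $X\coloneqq\E_s\proj s^{\otimes2}$ lies in the four-copy commutant, so $X=d^{-4}\sum_\Omega a_\Omega\Omega$, where $\Omega$ runs over the $30$ basis elements. We must bound
\begin{equation}\label{eq:thirty}
\sum_\Omega a_\Omega\,\tr\big(\Omega\,(\Delta_\rho\otimes\Delta_\sigma)\big).
\end{equation}
The six elements $I$, $(12)$, $(34)$, $(12)(34)$, $R_4$, and $R_4(12)$ commute with every $W\otimes W\otimes I\otimes I$. They contribute nothing, because $\calB(\Delta_\rho)=0$. Call the other $24$ elements \emph{crossing}. They are the permutations that do not preserve $\{1,2\}$, and the four operators $\pi R_4(13)\pi'$ with $\pi,\pi'\in\{I,(12)\}$.

\emph{Crossing coefficients are bounded.} Let $b_\Omega\coloneqq\tr(\Omega^\dagger X)$, so that $b=d^{-4}Ga$. Every $\Omega$ has operator norm at most $d$, so $\|b\|_\infty\le d$. The matrix $d^{-4}G$ has unit diagonal and off-diagonal entries in $[0,1/d]$. Hence $\|a\|_\infty\le d+(29/d)\|a\|_\infty$. As $d\ge64$, this gives $\|a\|_\infty\le2d$, and then $|a_\Omega-b_\Omega|\le58$.

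We claim that $|b_\Omega|\le1$ for crossing $\Omega$. This is clear for permutations. For the others, expand the transposition in Weyl operators:
\[
R_4(13)=d^{-2}\sum_{x,y}P_{x,y}\otimes P_{x,y},\qquad P_{x,y}\coloneqq W_xW_y\otimes W_x .
\]
Up to phases, the $P_{x,y}$ are exactly the Weyl operators on $2n$ qubits. So $\sum_{x,y}|\braket{u|P_{x,y}|v}|^2=d^2$ for unit vectors $u,v$. By Cauchy--Schwarz, every matrix element of $R_4(13)$ between states that are product across the cut $12|34$ has modulus at most $1$. The swap $(12)$ preserves such states, and the claim follows. Thus $|a_\Omega|\le59$ for crossing $\Omega$.

\emph{Crossing traces are small.} We show that $|\tr(\Omega\,(\rho^{\otimes2}\otimes\sigma^{\otimes2}))|\le\kappa$ for crossing $\Omega$. For a permutation, the trace is a product over cycles of numbers in $[0,1]$. Some cycle contributes $\tr(\rho^i\sigma^j)$ with $i,j\ge1$, or $\tr(\rho\sigma\rho\sigma)$, and these are at most $\tr(\rho\sigma)\le\kappa$. For the other four elements, the trace is one of
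\[
\frac1d\sum_W\tr(W\rho W\sigma)\,\tr(W\rho)\,\tr(W\sigma),\qquad
\frac1d\sum_W\tr(W\rho W\rho W\sigma)\,\tr(W\sigma).
\]
Every state satisfies $\sum_W\tr(W\rho)^2\le d$, so Cauchy--Schwarz bounds the first expression by $\kappa$. For the second,
\[
|\tr(W\rho W\rho W\sigma)|=\big|\tr\big(\sqrt\rho W\sqrt\rho\cdot\sqrt\rho\,W\sigma W\sqrt\rho\big)\big|\le\kappa\,\|\sqrt\rho W\sqrt\rho\|_2,
\]
since the second factor is positive semidefinite with trace at most $\kappa$. Also $\sum_W\|\sqrt\rho W\sqrt\rho\|_2^2=\sum_W\tr(\rho W\rho W)=d$. Cauchy--Schwarz again gives the bound $\kappa$.

Finally, $\Delta_\rho\otimes\Delta_\sigma$ is a signed sum of four averages of operators $\tilde\rho^{\otimes2}\otimes\tilde\sigma^{\otimes2}$, where $\tilde\rho$ and $\tilde\sigma$ are Weyl conjugates of $\rho$ and $\sigma$. These satisfy $\kappa(\tilde\rho,\tilde\sigma)=\kappa$. So \eqref{eq:thirty} has modulus at most $24\cdot59\cdot4\,\kappa\le6000\,\kappa$.
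\end{proof}

\subsection{The Simulation}

The next lemma says that dephasing one pair before measuring it is undetectable, even with $k$ further copies in hand.

\begin{lemma}\label{lem:decoupling}
Let $n\ge6$ and $k\ge0$. For every state $\rho$ and every two-copy POVM $\{M_s\}$,
\[
\sum_s\Big\|\E_C\,\tr(M_s\Delta_{\rho_C})\,\rho_C^{\otimes k}\Big\|_1\le160\cdot2^{k/2-n/4}.
\]
\end{lemma}
\begin{proof}
Refining the POVM can only increase the left side. So assume that $M_s=d^2\omega_s\proj s$, where $\omega$ is a probability distribution. Put
\[
g_s(C)\coloneqq d^2\braket{s|\Delta_{\rho_C}|s},\qquad Y_s\coloneqq\E_Cg_s(C)\rho_C^{\otimes k},\qquad \Gamma\coloneqq\E_C\rho_C^{\otimes k}.
\]
The left side equals $\E_{s\sim\omega}\|Y_s\|_1$. Each $\rho_C^{\otimes k}$ is supported inside the support of $\Gamma$, and we take inverses there. H\"older's inequality and $\tr\,\Gamma=1$ give $\|Y_s\|_1\le\|\Gamma^{-1/4}Y_s\Gamma^{-1/4}\|_2$. Square this, and write the two independent Cliffords that appear as $C$ and $CD$. Since $\Gamma$ commutes with $C^{\otimes k}$,
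\[
\|Y_s\|_1^2\le\E_{C,D}\big[w(D)\,g_s(C)\,g_s(CD)\big],\qquad
w(D)\coloneqq\tr\big(\Gamma^{-1/2}\rho^{\otimes k}\,\Gamma^{-1/2}\rho_D^{\otimes k}\big).
\]
Here $w\ge0$ and $\E_Dw(D)=1$. Using $\rho_D^{\otimes k}\preceq I$ and the invariance of $\Gamma$, we also get
\[
w(D)\le\tr(\Gamma^{-1}\rho^{\otimes k})=\tr(\Gamma^{-1}\Gamma)\le d^k .
\]
For fixed $D$, apply Lemma~\ref{lem:correlation} to $\rho$, $\rho_D$, and the random state $(C^\dagger\otimes C^\dagger)\ket s$. It gives $\E_{s,C}[g_s(C)g_s(CD)]\le6000\,\kappa(\rho,\rho_D)$. Next, Jensen's inequality for the density $w$ and Lemma~\ref{lem:moment} give
\[
\E_D\big[w(D)\kappa(\rho,\rho_D)\big]\le\Big(\E_D\big[w(D)\kappa(\rho,\rho_D)^n\big]\Big)^{1/n}\le\big(d^{k+2}\,2^{-n^2/2}\big)^{1/n}=2^{k+2-n/2}.
\]
Therefore $\E_s\|Y_s\|_1^2\le24000\cdot2^{k-n/2}$, and the lemma follows by Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{thm:simulation}
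Let $n\ge6$. Fix a state $\rho$ and $N$ two-copy POVMs, and draw one random Clifford $C$, which is not revealed. The joint law of the outcomes when every POVM is applied to $\rho_C^{\otimes2}$ is within total variation distance $40N\,2^{N-n/4}$ of their joint law when every POVM is applied to $\calB(\rho_C^{\otimes2})$.
\end{theorem}
\begin{proof}
Dephase the $N$ pairs one at a time. In two consecutive hybrids, the outcomes on the $N-1$ unchanged pairs arise from $\rho_C^{\otimes(2N-2)}$ through the same channel, which does not depend on $C$. By Lemma~\ref{lem:decoupling} with $k=2N-2$, the two hybrids are at distance at most $\frac12\cdot160\cdot2^{N-1-n/4}$.
\end{proof}

\begin{corollary}\label{cor:simulation}
Consider a promise problem whose sets of yes- and no-instances are each closed under Cliffords. Suppose a non-adaptive two-copy algorithm solves it with probability at least $p$ from $2N\le n/2-4\log n$ copies. Then some post-processing of $N$ Bell samples solves it with probability at least $p-O(1/n)$.
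\end{corollary}
\begin{proof}
Draw the algorithm's POVMs and a random $C$. Given the $i$th Bell sample $x_i$, classically sample an outcome of the $i$th POVM on the known state $(C\otimes C)\ket{W_{x_i}}$. Then finish as the algorithm does. This reproduces the second law in Theorem~\ref{thm:simulation}, and $\rho_C$ has the same answer as $\rho$.
\end{proof}

\begin{corollary}\label{cor:twins}
Let $\rho,\sigma$ be Bell twins on at most $n$ qubits with $\FS(\rho)\ge\alpha_1$ and $\FS(\sigma)\le\alpha_2$. Every non-adaptive two-copy $(\alpha_1,\alpha_2)$-tester for $n$-qubit states uses at least $n/2-O(\log n)$ copies, where the implied constant is absolute. If $\rho$ and $\sigma$ are pure, this holds even for testers that are promised a pure input.
\end{corollary}
\begin{proof}
Pad both states to $n$ qubits. For some fixing of its randomness, the tester distinguishes $\rho_C$ from $\sigma_C$ with advantage at least $1/3$. But $\calB(\rho_C^{\otimes2})=\calB(\sigma_C^{\otimes2})$ for every $C$. Hence Theorem~\ref{thm:simulation} gives $1/3\le80N\,2^{N-n/4}$.
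\end{proof}

\section{Bell Twins With Different Stabilizer Fidelities}

We now construct the states to which Corollary~\ref{cor:twins} will be applied, first pure and then mixed.

\subsection{Pure States}

We use the following case of the Hanson--Wright inequality \cite{RV13}. If $g$ is a standard Gaussian vector and $A$ is a real matrix with $\|A\|_2\le1$, then $\Pr[|g^{\mathsf T}Ag-\tr A|>u]\le2e^{-\Omega(u)}$ for $u\ge1$.

\begin{theorem}\label{thm:pure-twins}
For all $m,k\ge1$, there are pure Bell twins $\psi_1,\psi_2$ on $2m$ qubits with
\[
\FS(\psi_1)\ge2^{-m},\qquad \FS(\psi_2)\le2^{O(k^2)}\,m^4\,4^{-m}.
\]
After padding to any $n\ge\max\{2m,k-1\}$ qubits, they also satisfy $\calT(\psi_1^{\otimes k})=\calT(\psi_2^{\otimes k})$.
\end{theorem}
\begin{proof}
We take $\ket{\psi_1}=\ket\phi\ket{\bar\phi}$ and $\ket{\psi_2}=\ket\phi\ket\phi$ for an $m$-qubit state $\ket\phi$ chosen below. Every Weyl operator is real or purely imaginary, so $\braket{\bar\phi|W|\bar\phi}=\pm\braket{\phi|W|\phi}$ and the two states are twins. The maximally entangled state $\ket\Phi$ is a stabilizer state, and $|\braket{\Phi|\psi_1}|^2=2^{-m}$.

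\emph{A family of candidates.} Let $M=2^m$ and $J=|\Sigma_k|\le2^{k^2/2}$. Draw independent standard Gaussian vectors $g_0,\dots,g_{J+1}\in\R^M$. Each $2m$-qubit stabilizer state $\ket\chi$ defines a complex matrix $B$ with $\|B\|_2=1$ by $\bra\chi(v\otimes v')=v^{\mathsf T}Bv'$. Put
\[
Z_{ij}\coloneqq g_i^{\mathsf T}Bg_j-\delta_{ij}\tr B .
\]
There are $2^{O(m^2)}$ choices of $\chi$. Apply Hanson--Wright to real and imaginary parts and take a union bound. For some $u=O(m^2+k^2)$, with probability at least $3/4$, we have $|Z_{ij}|\le u$ for all $i,j,\chi$. Also $\|g_0\|_2^2\ge M/2$ with probability at least $1/2$. Fix vectors for which both events hold.

For a unit vector $a\in\R^{J+1}$, let $z=(1,ia_1,\dots,ia_{J+1})$ and $v_a=\sum_{j=0}^{J+1}z_jg_j$, and let $\ket{\phi_a}=v_a/\|v_a\|_2$. The real part of $v_a$ is $g_0$, so $\|v_a\|_2^2\ge M/2$. Since $\sum_jz_j^2=0$, the trace terms cancel:
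\[
|v_a^{\mathsf T}Bv_a|=\Big|\sum_{i,j}z_iz_jZ_{ij}\Big|\le u\|z\|_1^2\le2(J+2)u .
\]
Hence $\FS(\phi_a\otimes\phi_a)\le(4(J+2)u/M)^2\le2^{O(k^2)}m^44^{-m}$ for \emph{every} $a$.

\emph{Choosing a candidate.} For $T\in\Sigma_k$, let $f_T(a)\coloneqq\tr(R(T)\phi_a^{\otimes k})$. As $R(T)$ is real and $\phi_{-a}=\overline{\phi_a}$, we have $f_T(-a)=\overline{f_T(a)}$. So $a\mapsto(\operatorname{Im}f_T(a))_T$ is a continuous odd map from the $J$-sphere to $\R^J$. By the Borsuk--Ulam theorem it vanishes at some $a$, and we set $\phi=\phi_a$.

The operator $R(T)$ factors over qubit positions, and each padding qubit contributes a factor of $1$. Therefore
\[
\tr(R(T)\psi_1^{\otimes k})=|f_T(a)|^2=f_T(a)^2=\tr(R(T)\psi_2^{\otimes k})
\]
for all $T$. By Fact~\ref{fact:gnw}, the two twirls are equal.
\end{proof}

In the next two corollaries, $K$ is a sufficiently large absolute constant and $2^{-n/2}\le\tau\le1/2$. We apply Theorem~\ref{thm:pure-twins} with $m=\lfloor\log(1/\tau)\rfloor$, so that $2m\le n$ and $\tau\le2^{-m}<2\tau$.

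\begin{corollary}\label{cor:pure}
If $K\tau^2\log^4(1/\tau)\le\alpha_2<\tau$, then every non-adaptive two-copy $(\tau,\alpha_2)$-tester for $n$-qubit pure states uses at least $n/2-O(\log n)$ copies.
\end{corollary}
\begin{proof}
Take $k=1$ and use Corollary~\ref{cor:twins}.
\end{proof}

\begin{corollary}\label{cor:statistics}
Let $n\ge k-1$, and let $H$ be any Hermitian operator on $k$ copies. There are $n$-qubit pure states $\psi,\psi'$ with
\[
\FS(\psi)\ge\tau,\qquad\FS(\psi')\le2^{Kk^2}\tau^2\log^4(1/\tau),\qquad\tr(H\psi^{\otimes k})\le\tr(H\psi'^{\otimes k}).
\]
\end{corollary}
\begin{proof}
The expectation of $H$ has the same average over the Clifford orbits of $\psi_1$ and $\psi_2$. Take a minimizer in the first orbit and a maximizer in the second.
\end{proof}

\subsection{Mixed States}

For a distribution $\mu$ on $\F_2^m$, let $\hat\mu(y)\coloneqq\E_{z\sim\mu}(-1)^{y\cdot z}$. Then $\mu$ and $\nu$ are homometric exactly when $|\hat\mu|=|\hat\nu|$. This property survives translating either distribution, or embedding both in a larger space.

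\begin{lemma}\label{lem:diagonal}
If $\mu,\nu$ are homometric, then $\sum_z\mu(z)\proj z$ and $\sum_z\nu(z)\proj z$ are Bell twins with stabilizer fidelities $\|\mu\|_\infty$ and $\|\nu\|_\infty$.
\end{lemma}
\begin{proof}
The diagonal Weyl operators have expectations $\hat\mu(y)$ and $\hat\nu(y)$, and the others have expectation $0$. Each state has a computational basis state as a top eigenvector.
\end{proof}

\begin{proposition}\label{prop:h}
The function $h$ in \eqref{eq:h} has the following properties.
\begin{enumerate}
\item $h(\alpha)=\alpha$ for $\alpha>1/2$, and $h(\alpha)\le2\alpha/3$ for $\alpha\le1/2$.
\item $\alpha^2\le h(\alpha)\le6\alpha^2$ for all $\alpha$, and $\liminf_{\alpha\to0}h(\alpha)/\alpha^2=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Taking $\nu=\mu$ shows that $h(\alpha)\le\alpha$. Homometric distributions satisfy $\|\nu\|_\infty\ge\|\nu\|_2^2=\|\mu\|_2^2\ge\|\mu\|_\infty^2$, so $h(\alpha)\ge\alpha^2$. We can embed a homometric pair in an arbitrarily large space and mix both members with the uniform distribution there. This shows that
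\begin{equation}\label{eq:scaling}
h(\lambda\alpha)\le\lambda h(\alpha)\qquad(0<\lambda\le1).
\end{equation}

\emph{Part 1.} Suppose $\|\mu\|_\infty>1/2$, and translate so that $\mu(0)>1/2$. Then $\hat\mu>0$, so a homometric $\nu$ has $\hat\nu=s\hat\mu$ for a sign function $s$ with $s(0)=1$. Suppose that $s(x)s(y)s(x+y)=-1$ for some $x,y$. The $\nu$-probability that $(-1)^{x\cdot z}=-s(x)$ and $(-1)^{y\cdot z}=-s(y)$ is then
\[
\tfrac14\big(1-\hat\mu(x)-\hat\mu(y)-\hat\mu(x+y)\big)=\tfrac12-\Pr_{z\sim\mu}[x\cdot z=y\cdot z=0]<0,
\]
which is impossible. So $s$ is a character and $\nu$ is a translate of $\mu$. This proves the first claim. For the second, note that $(\frac12,\frac16,\frac16,\frac16)$ and $(0,\frac13,\frac13,\frac13)$ are homometric on $\F_2^2$, and apply \eqref{eq:scaling}.

\emph{Part 2.} Let $q\ge2$ be a power of two, and let $P$ be uniform on $\{(u,v,uv):u,v\in\F_q\}\subseteq\F_q^3$, a standard relative difference set. Index characters by $(\xi,\zeta)\in\F_q^2\times\F_q$. Summing over $v$ shows that $|\hat P(\xi,\zeta)|=1/q$ for $\zeta\ne0$. Also $\hat P(\xi,0)=0$ for $\xi\ne0$.

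Take any homometric $\mu_0,\nu_0$ on $\F_q^2$ with $\mu_0(0)=a>0$ and $\|\nu_0\|_\infty=b$. Let $U_j$ be uniform on $\F_q^j$, let $e_0$ denote the point mass at zero, and put $\lambda=1/(aq+1)$. Define the distributions
\[
\nu=(1-\lambda)P+\lambda\,\nu_0\otimes U_1,\qquad
\mu=(1-\lambda)U_3+\lambda a\,e_0+\lambda(\mu_0-ae_0)\otimes U_1 .
\]
For $\zeta\ne0$, we have $\hat\mu=\lambda a=(1-\lambda)/q=|\hat\nu|$. For $\zeta=0$ and $\xi\ne0$, the coefficients are $\lambda\hat\mu_0(\xi)$ and $\lambda\hat\nu_0(\xi)$. So $\mu$ and $\nu$ are homometric. Moreover, $\mu(0)\ge\lambda a$ and $\|\nu\|_\infty\le(1-\lambda)/q^2+\lambda b/q=\lambda(a+b)/q$. Thus
\begin{equation}\label{eq:paraboloid}
h(\alpha)\le\frac{1+b/a}{q}\,\alpha\qquad\text{at }\alpha=\frac1{q+1/a}.
\end{equation}
First take $\mu_0=\nu_0=e_0$. With \eqref{eq:scaling}, this gives $h(\alpha)\le2\alpha/q$ whenever $\alpha\le1/(q+1)$. For $\alpha\le1/3$, the largest such $q$ has $3q\ge2q+1>1/\alpha$, so $h(\alpha)\le6\alpha^2$. For $\alpha>1/3$, this bound follows from $h(\alpha)\le\alpha$.

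In particular, there are homometric pairs with $b/a$ arbitrarily small. Fixing one and letting $q\to\infty$ in \eqref{eq:paraboloid} gives $\liminf h(\alpha)/\alpha^2\le1+b/a$.
\end{proof}

\section{Matching Tolerant Testers}

We now show that homometric pairs are the only obstruction to testing with constantly many copies. Everything in this section holds for mixed states.

Let $S$ be isotropic, with basis $y_1,\dots,y_j$. Measuring $W_{y_1},\dots,W_{y_j}$ on $\rho$ gives an outcome in $\F_2^j$, whose law we call $\mu_S$. Note that $\FS(\rho)=\max_L\|\mu_L\|_\infty$, where $L$ always ranges over Lagrangian subspaces.

For a Bell sample $x$, the function $Q_x$ is linear on $S$. The vector $Q_x|_S\coloneqq(Q_x(y_i))_i$ has law $\mu_S*\mu_S$, and its values label the cosets $x+S^\perp$. So the coset $A(S)\coloneqq\{x:Q_x|_S=0\}$ has probability
\[
c(S)\coloneqq\|\mu_S\|_2^2,
\]
and by Cauchy--Schwarz no coset of $S^\perp$ is more likely. Finally, let $\Lambda(S)\coloneqq\max_{L\supseteq S}c(L)$.

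\subsection{Commuting Sets of Bell Samples}

Given Bell samples $x_1,\dots,x_N$, let $\hat\Lambda(S)$ be the largest fraction of them that lie in one coset of a Lagrangian $L\supseteq S$. A set of samples lies in such a coset exactly when its differences, together with $S$, span an isotropic subspace.

\begin{lemma}\label{lem:container}
Fix an isotropic $S$ and $\eps,\delta\in(0,1/2]$. With $N=O\big(\eps^{-2}(\log^2(1/\eps)+\log(1/\delta))\big)$ or more Bell samples, $|\hat\Lambda(S)-\Lambda(S)|\le\eps$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The lower bound on $\hat\Lambda(S)$ is Hoeffding's inequality for the coset $A(L)$ of an optimal $L$. We prove the upper bound.

Let $V\supseteq S$ be isotropic, with measurement projectors $\Pi_z$. Call $y\in V^\perp$ \emph{heavy} for $V$ if $c(V+\langle y\rangle)>\frac34c(V)$. We have
\[
2c(V+\langle y\rangle)-c(V)=\sum_z\tr(W_y\Pi_z\rho\Pi_z)^2 .
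\]
The squared expectations of two anticommuting Weyl operators in any state sum to at most $1$. So if $[y,y']=1$, the right sides for $y$ and $y'$ sum to at most $c(V)$, and $y,y'$ cannot both be heavy. We may therefore fix a Lagrangian $L_V\supseteq V$ that contains all heavy vectors.

Let $\ell=\lceil\log_{4/3}(2/\eps)\rceil$. Suppose the samples indexed by $I\ne\emptyset$ lie in one coset of some $L\supseteq S$. Pick $i_0\in I$ and set $V=S$. As long as some $i\in I$ has $x_i+x_{i_0}$ not heavy for $V$, add this vector to $V$, stopping after at most $\ell$ steps. Throughout, $V\subseteq L\subseteq V^\perp$.

If the process stops early, every $x_i$ with $i\in I$ lies in $x_{i_0}+L_V$, a set of probability at most $\Lambda(S)$. Otherwise, they all lie in $x_{i_0}+V^\perp$, a set of probability at most $c(V)\le(3/4)^\ell\le\eps/2$. In both cases they lie in a \emph{container} of probability at most $\Lambda(S)+\eps/2$. This container is determined by the samples at a sequence of at most $\ell+1$ indices.

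Fix a sequence, and condition on values of its samples that determine a container. The other samples remain independent. If $\ell+1\le\eps N/4$, Hoeffding's inequality shows that the container holds more than $(\Lambda(S)+\eps)N$ samples with probability at most $e^{-\eps^2N/8}$. A union bound over at most $(N+1)^{\ell+1}$ sequences completes the proof.
\end{proof}

We also need a mixed-state version of the progress lemma in \cite[Section 5.1]{GIKL24}. The proof adapts their Bloch-sphere argument; see \cite{CGYZ25} for a related extension.

\begin{lemma}\label{lem:progress}
Let the stabilizer state $\ket\chi$ attain $F=\FS(\rho)$, and let $L^*$ be its unsigned stabilizer group. Let $f$ be a nonzero linear functional on $L^*$. With probability at least $F^4/4$, two independent Bell samples satisfy $x,x'\in A(L^*)$ and $f(x+x')=1$.
\end{lemma}
\begin{proof}
Write $f=[\cdot,v]$ with $v\notin L^*$, so that $f(x+x')=Q_x(v)+Q_{x'}(v)$. The event $x\in A(L^*)$ has projector $\Pi=\sum_e\proj e^{\otimes2}$, where $\ket e$ runs over the joint eigenbasis of $L^*$. The probability in question is $(c^2-b^2)/2$, where $c=c(L^*)$ and $b=\tr\big(\Pi(W_v\otimes W_v)\rho^{\otimes2}\big)$.

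Up to phases, the eigenbasis splits into pairs $(\ket e,W_v\ket e)$. Write the $2\times2$ block of $\rho$ on such a pair as $\frac12(wI+r_1X+r_2Y+r_3Z)$. The block contributes $(w^2+r_3^2)/2$ to $c$ and $(r_1^2-r_2^2)/2$ to $b$. Its contributions to $c\pm b$ are nonnegative, since $|r_1|,|r_2|\le w$.

Now take $\ket e=\ket\chi$. The four states $(\ket\chi+i^jW_v\ket\chi)/\sqrt2$ are stabilizer states, so the maximality of $\chi$ forces $|r_1|,|r_2|\le r_3$. This block thus contributes at least $w^2/2\ge F^2/2$ to each of $c\pm b$. Hence $c-|b|\ge F^2/2$, while $c+|b|\ge F^2$.
\end{proof}

\subsection{The Algorithm}

Suppose $\alpha_2<h(\alpha_1)$. Choose $\beta$ strictly between these numbers, and set
\[
\theta\coloneqq(\beta-\alpha_2)^2,\qquad J\coloneqq\lceil4\alpha_1^{-4}\ln(40/\theta)\rceil .
\]
For $0\le j\le J$, define two sets of distributions on $\F_2^j$:
\[
\mathcal Y_j\coloneqq\{\mu*\mu:\|\mu\|_\infty\ge\alpha_1\},\qquad
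\mathcal N_j\coloneqq\{\nu*\nu:\|\nu\|_\infty\le\beta\}.
\]
They are compact, and they are disjoint because $\beta<h(\alpha_1)$. So there is a $\gamma>0$ such that, for every $j\le J$, all points of $\mathcal Y_j$ are at $\ell_1$-distance at least $\gamma$ from all points of $\mathcal N_j$. None of these constants depends on $n$.

\begin{algorithm}[ht]
\caption{Tolerant testing up to the homometric boundary}\label{alg:tester}
\DontPrintSemicolon
\KwInput{$4J+2N$ copies of $\rho$, for a large enough constant $N$}
\KwPromise{$\FS(\rho)\ge\alpha_1$ or $\FS(\rho)\le\alpha_2$, where $\alpha_2<h(\alpha_1)$}
\KwOutput{Which case holds, with probability at least $4/5$}
Draw Bell difference samples $y_1,\dots,y_J$.\;
Draw Bell samples $x_1,\dots,x_N$.\;
\ForEach{isotropic $S$ spanned by a subset of $\{y_1,\dots,y_J\}$}{
Let $\hat p_S$ be the empirical law of $Q_{x_i}|_S$.\;
Accept if (a) $\hat p_S(0)-\hat\Lambda(S)\le\theta/2$ and (b) $\hat p_S$ is at distance less than $\gamma/2$ from $\mathcal Y_{\dim S}$.\;
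}
Reject.\;
\end{algorithm}

\begin{proposition}\label{prop:tester}
Algorithm~\ref{alg:tester} is correct for some $N$ that depends only on $\alpha_1$ and $\alpha_2$.
\end{proposition}
\begin{proof}
There are at most $2^J$ subspaces $S$. Each has dimension at most $J$ and is independent of the $x_i$. By Lemma~\ref{lem:container} and Hoeffding's inequality, a constant $N$ ensures that, with probability at least $9/10$, all of them satisfy
\[
|\hat p_S(0)-c(S)|\le\theta/8,\qquad|\hat\Lambda(S)-\Lambda(S)|\le\theta/8,\qquad\|\hat p_S-\mu_S*\mu_S\|_1<\gamma/2 .
\]
We show that the algorithm errs only if this event fails or one other event of probability at most $1/10$ occurs.

\emph{Completeness.} Suppose $\FS(\rho)\ge\alpha_1$, and let $L^*$ be as in Lemma~\ref{lem:progress}. Let $S\subseteq L^*$ be spanned by those $y_j$ whose two Bell samples both lie in $A(L^*)$. For a fixed $x\notin A(L^*)$, the function $Q_x$ is a nonzero linear functional on $L^*$. So Lemma~\ref{lem:progress} gives $\Pr[x\in A(S)]\le(1-\alpha_1^4/4)^J\le\theta/40$. Averaging over a Bell sample $x$ gives $\E[c(S)-c(L^*)]\le\theta/40$. By Markov's inequality, $c(S)-\Lambda(S)\le\theta/4$ except with probability $1/10$, and then (a) holds. Condition (b) holds because $\|\mu_S\|_\infty\ge\|\mu_{L^*}\|_\infty\ge\alpha_1$.

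\emph{Soundness.} Suppose $\FS(\rho)\le\alpha_2$ and some $S$ passes both tests. By (b), $\mu_S*\mu_S\notin\mathcal N_{\dim S}$, so $\mu_S$ has an atom of mass $p>\beta$. For any $L\supseteq S$, the distribution $\mu_L$ refines $\mu_S$, and it splits this atom into pieces of mass at most $\alpha_2$. Hence $c(S)-c(L)\ge p^2-p\alpha_2>\theta$. But (a) implies $c(S)-\Lambda(S)\le3\theta/4$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix $0<\alpha_2<\alpha_1\le1$. The optimal number of copies for a non-adaptive two-copy $(\alpha_1,\alpha_2)$-tester of $n$-qubit mixed states is $O(1)$ if $\alpha_2<h(\alpha_1)$, and $\Theta(n)$ if $\alpha_2>h(\alpha_1)$. It is $O(n)$ in all cases.
\end{theorem}
\begin{proof}
The first case is Proposition~\ref{prop:tester}. If $\alpha_2>h(\alpha_1)$, some homometric pair has $\|\mu\|_\infty\ge\alpha_1$ and $\|\nu\|_\infty\le\alpha_2$. Lemma~\ref{lem:diagonal} and Corollary~\ref{cor:twins} then give the lower bound.

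The $O(n)$ bound is the algorithm of \cite{GIKL24}, which we check for mixed inputs. Draw $J'=\lceil4\alpha_1^{-4}(n+3)\rceil$ Bell difference samples. If $\FS(\rho)\ge\alpha_1$, then Lemma~\ref{lem:progress} and a union bound over the $2^n-1$ nonzero functionals show that a subset of the samples spans $L^*$, except with probability $e^{-3}$. List the at most $2^{J'+n}$ stabilizer states whose unsigned stabilizer groups are spanned by samples. Classical shadows \cite{HKP20} estimate the fidelities with any $M$ pure states to error $\eps$, with probability $9/10$, from $O(\log(2M)/\eps^2)$ random single-copy measurements that do not depend on those states. Take $\eps=(\alpha_1-\alpha_2)/3$, and accept if some estimate exceeds $(\alpha_1+\alpha_2)/2$.
\end{proof}

\subsection{Parameter Regime Discussion}\label{subsec:regime}

The analysis in \cite{GIKL24} requires $\alpha_1>4^{-1/6}\approx0.794$. By Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:h}, the same measurement handles every gap with $O(1)$ copies as soon as $\alpha_1>1/2$. For mixed inputs this fails at $\alpha_1=1/2$. Indeed, the four-point pair in Proposition~\ref{prop:h} shows that the thresholds $(1/2,1/3)$ already cost $\Theta(n)$ copies.

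The constant in Proposition~\ref{prop:tester} comes from compactness. When $\alpha_2<\alpha_1^2$, there is an explicit bound. Since $\FS(\rho)^2\le\Lambda(\{0\})\le\FS(\rho)$, Lemma~\ref{lem:container} alone gives a tester with $\widetilde O((\alpha_1^2-\alpha_2)^{-2})$ copies. For mixed inputs, the second part of Proposition~\ref{prop:h} shows that this condition cannot be relaxed to $\alpha_2<(1+\eps)\alpha_1^2$ for any $\eps>0$. For pure inputs, fix an exponent $r>1$ and then a small enough constant $\tau$. The thresholds $(\tau,\tau^r)$ cost $O(1)$ copies if $r>2$, and by Corollary~\ref{cor:pure} they cost $\Theta(n)$ copies if $r<2$.

Finally, the copy lower bounds do need non-adaptivity. After the first line of Algorithm~\ref{alg:tester}, an adaptive algorithm can sample from each $\mu_S$ itself. It can then replace (b) by a test of $\|\mu_S\|_\infty\ge\alpha_1$ against $\|\mu_S\|_\infty\le\beta$, for any $\beta\in(\alpha_2,\alpha_1)$. The proof of Proposition~\ref{prop:tester} is otherwise unchanged, so one adaptive round brings the cost down to $O(1)$ copies.

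\section{Discussion and Open Problems}

For pure states, we have placed the boundary between $h(\alpha)$ and $O(\alpha^2\log^4(1/\alpha))$, but we have not determined it. What is the largest stabilizer fidelity of a pure state that has a pure Bell twin of smaller stabilizer fidelity? For mixed states, we do not have a closed form for $h$ on $(0,1/2]$, and we have not classified the thresholds that lie exactly on the curve.

Theorem~\ref{thm:intro-stat} limits a single $k$-copy statistic, but not algorithms that correlate the full outcomes of many $k$-copy measurements. What is the smallest $k$ for which non-adaptive $k$-copy measurements beat the exponent $2$ with $o(n)$ copies? It would also be interesting to find the best constant in place of $1/2$ in Theorem~\ref{thm:intro-sim}, and to know when the simulation can be made time-efficient.

\begin{thebibliography}{HMVG21}\small
\bibitem[ABD24]{ABD24} S.~Arunachalam, S.~Bravyi, and A.~Dutt. A note on polynomial-time tolerant testing stabilizer states. arXiv:2410.22220, 2024.
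\bibitem[AD25]{AD25} S.~Arunachalam and A.~Dutt. Polynomial-time tolerant testing stabilizer states. \emph{STOC}, 2025.
\bibitem[AS26]{AS26} S.~Arunachalam and L.~Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444, 2026.
\bibitem[BBC+19]{BBC19} S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum}, 3:181, 2019.
\bibitem[BEG+26]{BEG26} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele, and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.
\bibitem[BEL+25]{BEL25} L.~Bittel, J.~Eisert, L.~Leone, A.~A.~Mele, and S.~F.~E.~Oliviero. A complete theory of the Clifford commutant. arXiv:2504.12263, 2025.
\bibitem[BS23]{BS23} E.~Blais and C.~Seth. Testing graph properties with the container method. \emph{FOCS}, 2023.
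\bibitem[BvDH25]{BvDH25} Z.~Bao, P.~van Dordrecht, and J.~Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. \emph{STOC}, 2025. arXiv:2410.21811.
\bibitem[CGYZ25]{CGYZ25} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. \emph{STOC}, 2025.
\bibitem[GIKL24]{GIKL24} S.~Grewal, V.~Iyer, W.~Kretschmer, and D.~Liang. Improved stabilizer estimation via Bell difference sampling. \emph{STOC}, 2024. arXiv:2304.13915.
\bibitem[GNW21]{GNW21} D.~Gross, S.~Nezami, and M.~Walter. Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations. \emph{Comm.\ Math.\ Phys.}, 385:1325--1393, 2021.
\bibitem[HH25]{HH25} M.~Hinsche and J.~Helsen. Single-copy stabilizer testing. \emph{STOC}, 2025. arXiv:2410.07986.
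\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16:1050--1057, 2020.
\bibitem[HMVG21]{HMVG21} A.~Heimendahl, F.~Montealegre-Mora, F.~Vallentin, and D.~Gross. Stabilizer extent is not multiplicative. \emph{Quantum}, 5:400, 2021.
\bibitem[IL24]{IL24} V.~Iyer and D.~Liang. Tolerant testing of stabilizer states with mixed state inputs. arXiv:2411.08765, 2024.
\bibitem[KW82]{KW82} D.~Kleitman and K.~Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41:167--172, 1982.
\bibitem[Mon17]{Mon17} A.~Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.
\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.
\bibitem[RS82]{RS82} J.~Rosenblatt and P.~Seymour. The structure of homometric sets. \emph{SIAM J.\ Algebraic Discrete Methods}, 3:343--350, 1982.
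\bibitem[RV13]{RV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron.\ Commun.\ Probab.}, 18, 2013.
\bibitem[ZKGG16]{ZKGG16} H.~Zhu, R.~Kueng, M.~Grassl, and D.~Gross. The Clifford group fails gracefully to be a unitary 4-design. arXiv:1609.08172, 2016.
\end{thebibliography}

\end{document}
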